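# Counting the clusters that BIC finds on the greedy Hamiltonian path: an exact exponent and the minimal penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

Shi, Chen and Dong (2021) cluster $K$ curves of length $T$ by cutting the long edges of a greedy Hamiltonian path. Their consistency theorem uses an oracle threshold. Their algorithm selects the threshold by a stepwise Bayesian information criterion (BIC). We show that this algorithm is inconsistent, however far apart the classes are.

Suppose that the number of classes is fixed, their separation is bounded below, and the errors are i.i.d., continuous and sub-Gaussian with kurtosis $\kappa$. Let $K\to\infty$ with $\log K=T^{o(1)}$. Then the algorithm returns $K^{\rho+o_P(1)}$ clusters, for an explicit $\rho=\rho(\kappa)>0$. The minimal penalty per cluster is $2\{1+(\kappa-1)^{-1/2}\}^2\log K$, while the algorithm uses about $2\log K$. For normal errors, $\rho\approx0.429$ and the minimal penalty is $(3+2\sqrt2)\log K$.

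If only a finite fourth moment is assumed, no deterministic penalty makes the stepwise rule consistent in all models. The proofs rest on a limit theorem for both the typical and the longest edges of the greedy path.

## 1 Introduction

In their study of COVID-19 counts, Shi, Chen and Dong (2021), hereafter SCD, group regional curves without fixing the number of groups. They join the $K$ curves into a path by a heuristic Kruskal algorithm (HKA) and delete the edges longer than a threshold. Their theorem gives a strict purity score of 1, with probability tending to one, for a threshold that depends on the unknown noise level and separation. In practice their Algorithm 1 deletes the longest edges one at a time, for as long as a BIC decreases. We ask how far the guarantee can be extended to this data-driven procedure.

Cutting unusually long edges of a spanning graph goes back to Zahn (1971). Chen and Yang (2021) find the separation needed for exact recovery of a balanced Gaussian mixture, and Even, Giraud and Verzelen (2024) give a sufficient separation for single linkage. Bai and Chu (2024) estimate the number of clusters consistently from edge counts in a similarity graph. None of these results covers a rule that compares the longest edges of a path with the spread of the others.

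Such a rule depends on fine properties of the path. The HKA is the path version of the multiple-fragment heuristic for the travelling salesman problem (Bentley, 1992), and Biswas, Mukhopadhyay and Ghosh (2014) used it for two-sample testing. The closest analysis we know is by Ghoshal, Dawn, Roy and Ghosh (2026). They study change-point detection along this path in fixed dimension, and in high dimension with a fixed sample size. Here the sample size and the dimension must grow together. All distances within a class are then equal to first order, as in Hall, Marron and Neeman (2005), so the BIC is driven entirely by their fluctuations.

We obtain four results. The first three assume i.i.d. continuous sub-Gaussian errors (or well-conditioned Gaussian errors), a fixed number of separated classes, and $K\to\infty$ with $\log K=T^{o(1)}$.

1. The edge lengths of the greedy path within a class are asymptotically normal. We also find their upper order statistics, which are larger than those of a normal sample (Theorem 1).
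2. Algorithm 1 of SCD returns polynomially many clusters, and its strict purity tends to 0. We give the exact exponent (Corollary 1).
3. We find the sharp constant above which a penalty proportional to $\log K$ is consistent, and the number of clusters for every smaller positive constant (Theorem 2).
4. Under the assumptions of SCD alone, every deterministic penalty fails in some model (Theorem 3). The obstruction is specific to the criterion: a multiple of the median edge length succeeds when $K=o(T)$ and there are at most $K/2$ classes (Proposition 1).

## 2 Main results

We observe
$$Z_j=\mu_{\delta(j)}+\varepsilon_j\in\mathbb R^T,\qquad 1\le j\le K,$$
with nonempty classes $\mathcal C_i=\{j:\delta(j)=i\}$, $1\le i\le N$. The distance is $d(z,z')=\|z-z'\|/\sqrt T$.

The HKA examines all pairs in increasing order of distance. It accepts a pair unless doing so would create a cycle or a vertex of degree 3. Let $x_{(1)}\ge\dots\ge x_{(K-1)}$ be the edge lengths of the resulting path. Deleting the $L-1$ longest edges leaves $L$ clusters. Write $\bar x_L$ and $V_L$ for the mean and sample variance of $x_{(L)},\dots,x_{(K-1)}$, and put
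$$\mathrm{BIC}(L)=(K-1)\log V_L+\mathrm{pen}(L).$$
The *stepwise rule* returns the smallest $\hat L\le K-3$ with $\mathrm{BIC}(\hat L+1)\ge\mathrm{BIC}(\hat L)$, or $\hat L=K-2$ if there is none. Algorithm 1 of SCD is this rule with $\mathrm{pen}(L)=2L\log(K-1)$.

The strict purity of clusters $\mathcal A_1,\dots,\mathcal A_L$ is
$$S^*=\frac1K\sum_{l=1}^L\max_i|\mathcal A_l\cap\mathcal C_i|-\frac{|L-N|}{\max(L,N)}.$$
Thus $S^*=1$ requires $L=N$. If every cluster lies within one class, then $S^*=N/L$.

**Assumption A.** We have $\varepsilon_j=\sigma Q(\sqrt{w_t}\,\xi_{jt})_{t\le T}$. Here $\sigma>0$ is fixed, $Q$ is a deterministic orthogonal matrix, and the deterministic weights satisfy $0<w_t\le C_0$ and $\sum_tw_t^2=T$. The $\xi_{jt}$ are i.i.d. from a fixed law without atoms, with mean 0, variance 1, and $Ee^{c\xi^2}<\infty$ for some $c>0$.

**Assumption B.** The number $N$ is fixed, and $d(\mu_i,\mu_{i'})\ge d_0$ for $i\ne i'$ and a constant $d_0>0$. Moreover, $K\to\infty$ and $(\log K)^c/T\to0$ for every $c$.

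Throughout,
$$\kappa=E\xi^4,\qquad a=\sqrt{\kappa-1},\qquad s=a/2.$$
We write "w.h.p." for "with probability tending to one".

**Remark 1.** Assumption A with $Q=I$ and $w_t=1$ gives i.i.d. errors. It also covers Gaussian errors whose covariance matrix has bounded condition number, such as a stable Gaussian autoregression shared by all classes. The class sizes are arbitrary.

**Remark 2.** Since the law of $\xi$ has no atoms, $a>0$ and all distances are almost surely distinct. The stepwise rule is unchanged by an increasing affine map of the edge lengths, so we take $\sigma=1$ in Sections 2.1 and 2.2.

**Remark 3.** The mechanism is as follows. With penalty $2\log K$, an edge is cut when it lies more than about $\sqrt{2\log K}$ standard deviations above the mean. This is the size of the maximum of a normal sample. However, a typical greedy edge is shortened by being chosen from many candidates, and the last edges have no such choice. As a result, the longest edge within the classes lies $1+1/a$ times as far out as a normal maximum.

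### 2.1 Edge lengths

Consider a single class of $n$ curves, and put $\ell=\sqrt{2\log n}$. Define
$$v_k=(w_t\xi_{kt})_{t\le T},\qquad U_j=\frac1{2\sqrt T}\sum_tw_t(\xi_{jt}^2-1),\qquad G_{jk}=G_{kj}=\frac{\langle\xi_j,v_k\rangle}{\sqrt T}.$$
With $\bar w=T^{-1}\sum_tw_t\in[1/C_0,1]$, we have
$$d(\varepsilon_j,\varepsilon_k)^2=2\bar w+\frac{2W_{jk}}{\sqrt T},\qquad W_{jk}=U_j+U_k-G_{jk}.\tag{1}$$
The HKA therefore examines pairs in increasing order of the *weights* $W_{jk}$. Let $W_{(r)}$ be the $r$th largest weight on the path, and $U_{(r)}$ the $r$th largest $U_j$. Convergence of an empirical law will mean weak convergence together with convergence of the second moment, both in probability.

**Theorem 1.** *Suppose Assumption A holds, $n\to\infty$, and $(\log n)^c/T\to0$ for every $c$.*

*(a) The empirical law of $W_{(r)}+\sqrt{2\log n}$, $1\le r<n$, converges to $N(0,a^2)$.*

*(b) Uniformly in $1\le r\le n/2$,*
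$$W_{(r)}=a\sqrt{2\log(n/r)}-\sqrt{2\log r}+o_P(\sqrt{\log n}).$$

We need three lemmas, all under the hypotheses of Theorem 1. Call a family of vectors $v_k\in\mathbb R^T$ *regular* if, for all $k\neq k'$,
$$\big|\|v_k\|^2-T\big|\le T^{2/3},\qquad \Big|\sum_tw_tv_{kt}\Big|\le T^{2/3},\qquad|\langle v_k,v_{k'}\rangle|\le T^{2/3},$$
and $\sum_t\max_k|v_{kt}|^3\le T^{5/4}$. Subfamilies of a regular family, including single vectors, are regular. For $0<y<s$, put $b(y)=\sqrt{1-y^2/s^2}$.

**Lemma 1.** *(i) The family $v_1,\dots,v_n$ is regular w.h.p.*

*(ii) Fix $C$. For large $n$, every deterministic regular $v$, and $0\le u,g\le C\ell$,*
$$P\big(\pm U_j\ge u,\ \pm\langle\xi_j,v\rangle/\sqrt T\ge g\big)\le2\exp\{-u^2/(2s^2)-g^2/2\}$$
*for each choice of signs. Either event may be omitted together with its term in the exponent.*

*(iii) We have $\max|U_j|\le(s+o_P(1))\ell$ and $\max_{j\ne k}|G_{jk}|=O_P(\ell)$. For fixed $0<y<s$,*
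$$\#\{j:U_j>y\ell\}=n^{b(y)^2+o_P(1)}.$$

*(iv) The empirical law of the $U_j$ converges to $N(0,s^2)$, and $\sum_{j<k}(G_{jk}-\ell)_+^2=o_P(n)$.*

*Proof of Lemma 1.* By Bernstein's inequality, each of the $O(n^2)$ conditions with bound $T^{2/3}$ fails with probability at most $2e^{-cT^{1/3}}$. The last condition follows from Markov's inequality and $E\max_k|v_{kt}|^3=O(\ell^3)$. This gives (i).

Near the origin,
$$\log Ee^{p(\xi^2-1)+q\xi}=2s^2p^2+q^2/2+pq\,E\xi^3+O(|p|^3+|q|^3).$$
Sum this over $t$ with $p=\zeta_1w_t/(2\sqrt T)$ and $q=\zeta_2v_t/\sqrt T$. Uniformly for regular $v$ and $\zeta_1,\zeta_2=O(\ell)$, we obtain
$$\log E\exp\{\zeta_1U_j+\zeta_2\langle\xi_j,v\rangle/\sqrt T\}=s^2\zeta_1^2/2+\zeta_2^2/2+o(1).\tag{2}$$
Chernoff's bound gives (ii), and union bounds give the two maxima in (iii).

By (2), $\ell^{-2}\log Ee^{\ell\zeta U_j}\to s^2\zeta^2/2$ for every real $\zeta$. The Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6) then gives $\ell^{-2}\log P(U_j>y\ell)\to-y^2/(2s^2)$. The count in (iii) is binomial, so Chebyshev's inequality completes (iii).

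Also by (2), $U_j$ converges to $N(0,s^2)$ with all moments. Chebyshev's inequality gives the first claim in (iv). Finally, $(G_{jk}-\ell)_+^2\le2\ell^{-2}e^{\ell(G_{jk}-\ell)}$. Given a regular $v_k$, the right side has expectation at most $4/(n\ell^2)$ by (2). The second claim follows. ∎

The next lemma gives a lower-tail bound smaller than every power of $1/n$. Its proof uses Lindeberg replacement and Gaussian interpolation for a smoothed maximum, as in Chatterjee (2005) and Chernozhukov, Chetverikov and Kato (2013). We choose the test function so that the errors are multiplicative.

**Lemma 2.** *Let $v_1,\dots,v_m$ be a deterministic regular family with $\ell^5\le m\le n$. Uniformly over such families, for large $n$,*
$$P\Big(\max_{k\le m}\langle\xi_j,v_k\rangle/\sqrt T\le\sqrt{2\log(m/\ell^5)}-2/\ell\Big)\le8e^{-\ell^3}.$$

*Proof of Lemma 2.* Put $q=\sqrt{2\log(m/\ell^5)}$, $\beta=\ell^4$, and
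$$h(y)=\Big[1+\sum_{k\le m}e^{\beta(y_k-q+1/\ell)}\Big]^{-1}.$$
Then $h\ge1/2$ if $\max y_k\le q-2/\ell$, and $h\le e^{-\ell^3}$ if $\max y_k>q$. Let $X_k=\langle\xi_j,v_k\rangle/\sqrt T$. It suffices to show that $Eh(X)\le4e^{-\ell^3}$.

Fix $y,c\in\mathbb R^m$ with $\gamma=\beta\max|c_k|\le1$, and put $\phi(z)=h(y+zc)$. The $r$th derivative of $1/\phi$ is at most $\gamma^r/\phi$ in absolute value. Hence
$$|\phi'''|\le13\gamma^3\phi,\qquad e^{-\gamma|z|}\le\phi(z)/\phi(0)\le e^{\gamma|z|}.$$
Let $g$ be standard normal. Since $\xi$ and $g$ share two moments, Taylor's formula gives $|E\phi(\xi)-E\phi(g)|\le C\gamma^3\phi(0)$. Jensen's inequality gives $\phi(0)\le e^\gamma E\phi(g)$. Therefore $E\phi(\xi)\le(1+C'\gamma^3)E\phi(g)$.

Replace the coordinates of $\xi_j$ by independent normal variables one at a time. At step $t$ we have $\gamma_t=\beta\max_k|v_{kt}|/\sqrt T$, and $\sum_t\gamma_t^3\le\beta^3T^{-1/4}\to0$. Thus $Eh(X)\le(1+o(1))Eh(Y')$, where $Y'$ is centred Gaussian with covariance entrywise within $T^{-1/3}$ of the identity.

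Let $Y$ be an independent standard Gaussian vector, and put $H(u)=Eh(\sqrt u\,Y'+\sqrt{1-u}\,Y)$. Direct differentiation gives $\sum_{k,k'}|\partial_k\partial_{k'}h|\le3\beta^2h$. Gaussian integration by parts then gives $|H'|\le\frac32\beta^2T^{-1/3}H$. So $Eh(Y')=(1+o(1))Eh(Y)$.

Finally, $m\{1-\Phi(q)\}\ge\ell^5/\{\sqrt{2\pi}(1+\ell)\}\ge\ell^3$. Hence $P(\max Y_k\le q)\le e^{-\ell^3}$ and $Eh(Y)\le2e^{-\ell^3}$. ∎

We now follow the HKA as it runs. At *level* $\theta$, it has examined exactly the pairs of weight less than $\theta$. The accepted edges form disjoint paths, possibly single vertices, which we call *fragments*. A vertex is *open* if its degree is at most 1. Let $M(\theta,u)$ be the number of vertices $k$ that are open at level $\theta$ and have $U_k\le u$.

**Lemma 3.** *W.h.p., for all $\theta,u$ with $M(\theta,u)\ge\ell^6$ and every vertex $j$ open at level $\theta$,*
$$\theta\le U_j+u-\sqrt{2\log\{M(\theta,u)/\ell^6\}}+2/\ell.\tag{3}$$

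*Proof of Lemma 3.* Let $S$ be the set of open vertices $k$ outside the fragment of $j$ with $U_k\le u$. Then $|S|\ge M(\theta,u)-2\ge M(\theta,u)/\ell$. Every $k\in S$ has $W_{jk}\ge\theta$, since otherwise the pair $jk$ would have been accepted. Hence
$$\max_{k\in S}G_{jk}\le U_j+u-\theta.$$

The set $S$ depends on $\xi_j$, but only through a short description. This is the idea behind sample compression (Littlestone and Warmuth, 1986). Fix $(\xi_k)_{k\ne j}$. Rejected pairs do not change the state of the algorithm, and at most one pair containing $j$ has been accepted. So $S$ is determined by:

- the number of pairs not containing $j$ that have been examined;
- the neighbour of $j$, if there is one;
- the number of pairs not containing $j$ examined before that neighbour was attached;
- the number of $k\ne j$ with $U_k\le u$.

Thus $S$ belongs to a list of at most $n^6$ sets that is independent of $\xi_j$. When $(v_k)_{k\ne j}$ is regular, Lemma 2 applies to each listed set of size at least $\ell^5$. Since $8n^7e^{-\ell^3}\to0$, w.h.p. every $j$ and every such set satisfy
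$$\max_{k\in S}G_{jk}>\sqrt{2\log(|S|/\ell^5)}-2/\ell .$$
The two displays give (3). ∎

*Proof of Theorem 1.* Put $f(\alpha)=a\sqrt{1-\alpha}-\sqrt\alpha$. The inequalities below hold w.h.p.

*Step 1: an upper bound.* At level $W_{(r)}$ there are $r+1$ fragments, and hence at least $r+1$ open vertices. For $m<r$, at least $m$ of them have $U_k\le U_{(r-m)}$. Applying (3) to one of these gives
$$W_{(r)}\le2U_{(r-m)}-\sqrt{2\log(m/\ell^6)}+2/\ell,\qquad\ell^6\le m<r<n.\tag{4}$$
For fixed $0<\alpha<1$, take $r=\lceil n^\alpha\rceil$ and $m=\lfloor r/2\rfloor$. Lemma 1(iii) yields $W_{(r)}/\ell\le f(\alpha)+o_P(1)$.

*Step 2: vertices with large $U_j$ stay isolated.* Fix $0<y<s$ and $0<\eta<\min\{y/3,\,s-y,\,b(y)/3\}$. Divide the vertices into *shells* according to which interval $((y+p\eta)\ell,(y+(p+1)\eta)\ell]$, $p\in\mathbb Z$, contains $U_k$. The shell $H$ with $p=0$ has $n^{b(y)^2+o_P(1)}$ members.

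For each $i$, run the HKA without $i$. Let $\tau_{ik}$ be the weight of the second edge accepted at $k$ in this run, or $\infty$ if there is none. Let $R_{ik}$ count the vertices $k'\ne i$ in the shell of $k$ with $\tau_{ik'}\ge\tau_{ik}$. These ranks do not depend on $\xi_i$. Within each shell, $\sum_k1/R_{ik}\le1+\log n$. Call $i$ *ordinary* if
$$G_{ik}\le\sqrt{2\log R_{ik}}+\eta\ell\quad\text{for all }k\ne i.\tag{5}$$

Condition on $(\xi_k)_{k\ne i}$, with $(v_k)_{k\ne i}$ regular and $\max_{k\ne i}|U_k|\le2s\ell$. Only boundedly many shells are then occupied. By Lemma 1(ii), the conditional probability that $i$ lies in $H$ and is not ordinary is at most
$$\sum_{k\ne i}2n^{-y^2/s^2-\eta^2}R_{ik}^{-1}\le n^{-y^2/s^2-\eta^2+o(1)}.$$
By Markov's inequality, the set $H'$ of ordinary members of $H$ still has size $n^{b(y)^2+o_P(1)}$.

Let $ik$, with $i\in H'$, be the first accepted edge that meets $H'$, and put $\theta=W_{ik}$. At level $\theta$, all of $H'$ is isolated and $k$ is open. Apply (3) with $j=k$ and $u=(y+\eta)\ell$. Since $\theta=U_i+U_k-G_{ik}$ and $U_i>y\ell$, this gives
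$$G_{ik}\ge\{b(y)-\eta-o_P(1)\}\ell .$$
By (5), $R_{ik}$ is at least a positive power of $n$, and so exceeds $\ell^6$.

The runs with and without $i$ accept the same edges below level $\theta$. Hence $\tau_{ik}\ge\theta$, and all vertices counted by $R_{ik}$ are open at level $\theta$ in the full run. So $M(\theta,U_k+\eta\ell)\ge R_{ik}$. A second use of (3) with $j=k$, followed by (5), gives
$$U_i+U_k-G_{ik}\le2U_k+\eta\ell-\sqrt{2\log R_{ik}}+o(\ell)\le2U_k+2\eta\ell-G_{ik}+o(\ell).$$
Thus $U_k>(y-3\eta)\ell$. The whole shell of $k$ therefore lies above $(y-3\eta)\ell$, and $R_{ik}\le n^{b(y-3\eta)^2+o_P(1)}$. Using (5) once more,
$$\theta\ge\{2y-b(y-3\eta)-5\eta\}\ell.\tag{6}$$

At least $|H'|-1$ path edges have weight at least $\theta$. Hence $W_{(\lceil n^\alpha\rceil)}\ge\theta$ whenever $\alpha<b(y)^2$. Let $\eta\downarrow0$ and then $y\uparrow s\sqrt{1-\alpha}$. Together with Step 1, this proves
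$$W_{(\lceil n^\alpha\rceil)}/\ell\to f(\alpha)\quad\text{in probability},\qquad0<\alpha<1.\tag{7}$$

*Step 3: the longest edge.* At the level $\theta$ of Step 2, apply (3) with $u=(y+\eta)\ell$ to an arbitrary open vertex $j$. By (6),
$$U_j/\ell\ge y+b(y)-b(y-3\eta)-7\eta .$$
Given $0<y'<s$, we can choose $y$ and $\eta$ so that the right side exceeds $y'$. Both ends of the longest edge are open at level $\theta$, so both have $U_j\ge y'\ell$.

By Lemma 1(ii), the expected number of pairs with $v_k$ regular, $U_j,U_k\ge y'\ell$ and $G_{jk}\le-2b(y')\ell$ is at most $4n^{-2b(y')^2}\to0$. Hence $W_{(1)}/\ell\le2s+2b(y')+o_P(1)$. Letting $y'\uparrow s$ gives
$$W_{(1)}/\ell\le f(0)+o_P(1).\tag{8}$$

*Step 4: the bulk.* Define functions of $v\in(0,1)$ by
$$F_n(v)=W_{(\lceil v(n-1)\rceil)}+\ell,\qquad F(v)=a\Phi^{-1}(1-v).$$
Part (a) follows if $F_n\to F$ in $L^2(0,1)$, in probability. By passing to subsequences, we may treat the convergences in probability established so far as almost sure.

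First, (4) with $m=\lfloor n/\ell\rfloor$ and Lemma 1(iv) give $\limsup F_n(v)\le F(v)$ for every $v$.

Second, $F_n^2$ is uniformly integrable. For the negative part, use
$$(W_{jk}+\ell)_-\le|U_j|+|U_k|+(G_{jk}-\ell)_+,$$
Lemma 1(iv), and the fact that each vertex meets at most two path edges. For the positive part and $r\ge4\ell^6$, inequality (4) with $m=\lfloor r/2\rfloor$ gives
$$W_{(r)}+\ell\le2U_{(\lceil r/2\rceil)}+\{2\log(4n\ell^6/r)+2\}/\ell .$$
The last term has mean square $o(1)$ over $r$. By (8), the indices $r<4\ell^6$ contribute $O(\ell^8/n)$ to $\int(F_n)_+^2$.

Third, all but two vertices have degree 2. Summing over the path edges $e$,
$$\sum_e(W_e+\ell)\ge2\sum_jU_j-2\max_j|U_j|-\sum_e(G_e-\ell)_+ .$$
The right side is $o(n)$ by Lemma 1 and the Cauchy–Schwarz inequality.

The first two facts give $\int(F_n-F)_+\to0$. The third gives $\int(F_n-F)\ge-o(1)$. So $F_n\to F$ in $L^1$, and then in $L^2$ by uniform integrability. This proves (a).

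In particular, $W_{(\lfloor n/2\rfloor)}/\ell\to-1=f(1)$. Since $W_{(r)}$ is monotone in $r$ and $f$ is continuous on $[0,1]$, this limit, (7) and (8) give (b). ∎

### 2.2 Clustering

We return to $K$ curves in $N$ classes. Define
$$\psi(\alpha)=\sqrt{1-\alpha}+\frac{1-\sqrt\alpha}{a},\qquad\lambda^*=2\psi(0)^2=2\Big(1+\frac1{\sqrt{\kappa-1}}\Big)^2 .$$
The function $\psi$ decreases strictly on $[0,1]$, and $\psi(1)=0$.

**Theorem 2.** *Suppose Assumptions A and B hold, and let $\mathrm{pen}(L)=p_KL$.*

*(a) If $p_K/\log K\to\lambda\in(0,\lambda^*)$, then*
$$\hat L=K^{\rho+o_P(1)},\qquad S^*=K^{-\rho+o_P(1)},$$
*where $\rho\in(0,1)$ is the solution of $\psi(\rho)=\sqrt{\lambda/2}$.*

*(b) If $\liminf p_K/\log K>\lambda^*$ and $p_K=o(\min\{K,T\})$, then $P(S^*=1)\to1$.*

*Proof of Theorem 2.* We begin with two deterministic facts. Let
$$z_r=(x_{(r)}-\bar x_{r+1})/\sqrt{V_{r+1}} .$$
The updating formula for a sample variance, which also underlies the outlier test of Grubbs (1950), gives
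$$\frac{V_r}{V_{r+1}}=1-\frac1{K-r-1}+\frac{z_r^2}{K-r}.\tag{9}$$
Suppose $r=o(K)$, $p_K\to\infty$ and $p_K=o(K)$. Then the rule, having reached $r$ clusters, makes a further cut exactly when
$$z_r^2>(1+o(1))p_K.\tag{10}$$

Next, for fixed $J$, large $K$ and $r\le J$,
$$z_r^2\ge\min\Big\{\frac{(x_{(J)}-\bar x_{J+1})^2}{8V_{J+1}},\ \frac K{16J}\Big\}.\tag{11}$$
Indeed, put $D=x_{(r)}-\bar x_{J+1}\ge x_{(J)}-\bar x_{J+1}$. Then $\bar x_{r+1}-\bar x_{J+1}\le D/2$. Summing squares about $\bar x_{J+1}$ gives $V_{r+1}\le V_{J+1}+2JD^2/K$. These bounds imply (11).

*The shape of the path.* Now put $\ell=\sqrt{2\log K}$. By (1) and Lemma 1(iii), $d(\varepsilon_j,\varepsilon_k)^2=2\bar w+o_P(1)$ uniformly over all pairs. The projections of the errors on the finitely many directions $\mu_i-\mu_{i'}$ are sub-Gaussian, so they are uniformly $O_P(\ell)=o_P(\sqrt T)$. Hence, w.h.p., every squared distance between classes exceeds $2\bar w+d_0^2/2$.

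The HKA therefore builds the greedy path of each class first, and then adds $N-1$ longer edges between classes. Uniformly over edges within classes, (1) relates length and weight by
$$\sqrt{2\bar wT}\,(x_e-\sqrt{2\bar w})=W_e+o_P(1).\tag{12}$$

*Pooling the classes.* Let $n_i=|\mathcal C_i|$ and $\ell_i=\sqrt{2\log n_i}$. Passing to subsequences, assume that each $n_i/K$ converges, and that each $n_i$ is bounded or tends to infinity. Bounded classes have weights $O_P(1)$, and Theorem 1 applies to the others.

If $n_i/K$ has a positive limit, then $\ell-\ell_i\to0$. If $n_i/K\to0$, then $(\ell-\ell_i)^2\le2\log(K/n_i)$ gives
$$\sum_{e\subset\mathcal C_i}(W_e+\ell)^2\le O_P(n_i)+4n_i\log(K/n_i)=o_P(K).$$
So the empirical law of $W_e+\ell$ over all within-class path edges converges to $N(0,a^2)$. By uniform integrability, removing any $o(K)$ of these values leaves mean $o_P(1)$ and variance $a^2+o_P(1)$. In particular, (12) shows that $V_N\le C/T$ w.h.p. for a constant $C$.

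Fix $c>0$. Uniformly in $r\le K^{1-c}$, the $r$th largest pooled weight is
$$a\sqrt{2\log(K/r)}-\sqrt{2\log r}+o_P(\ell).$$
The lower bound comes from Theorem 1(b) for the largest class. For the upper bound, some class contains at least $r/N$ of the $r$ largest weights. The upper bound in Theorem 1(b) extends to all ranks by monotonicity, and it increases with $n$.

Combining these statements with (12), we have, uniformly for $N\le r\le K^{1-c}$,
$$z_r=\sqrt{2\log K}\,\Big\{\psi\Big(\frac{\log r}{\log K}\Big)+o_P(1)\Big\}.\tag{13}$$

*The cuts.* If $N>1$, apply (11) with $J=N-1$. W.h.p., $z_r^2\ge c'\min(K,T)$ for all $r<N$ and a constant $c'>0$. By (10), all edges between classes are cut, in both (a) and (b). Hence $S^*=N/\hat L$ w.h.p.

In case (b), (13) gives $z_N^2=(\lambda^*+o_P(1))\log K$, so the rule stops at $N$.

In case (a), fix a small $\eta>0$. By (10) and (13), w.h.p. a cut is made at every $r\le K^{\rho-\eta}$, and none would be made at $r=\lceil K^{\rho+\eta}\rceil$. So $\log\hat L/\log K\to\rho$ in probability. ∎

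Since $\lambda^*>2$ for every error law, the published penalty always falls under case (a).

**Corollary 1.** *Under Assumptions A and B, Algorithm 1 of SCD returns $K^{\rho+o_P(1)}$ clusters and has $S^*\to0$ in probability. Here*
$$\rho=\Big(\frac{2q}{1+q^2}\Big)^2,\qquad q=1+\{4(\kappa-1)\}^{1/4}.$$
*For Gaussian errors, $q=1+2^{3/4}$, $\rho\approx0.429$ and $\lambda^*=3+2\sqrt2$.*

*Proof of Corollary 1.* We have $(q-1)^2=2a$, and therefore
$$a(1-\sqrt{1-\rho})=\frac{2a}{1+q^2}=\frac{(q-1)^2}{1+q^2}=1-\sqrt\rho .$$
This says that $\psi(\rho)=1$. Apply Theorem 2(a) with $\lambda=2$. ∎

**Remark 4.** No constant multiple of $\log K$ works for all laws in Assumption A. A random sign plus a small uniform perturbation has $\kappa$ arbitrarily close to 1, and then $\lambda^*$ is arbitrarily large. By Theorem 2(b), $p_K=\log K\log\log K$ works for each such law.

**Remark 5.** SCD also consider the threshold given by the median edge length plus $2.5\times1.483$ median absolute deviations. Under Assumptions A and B, the pooled normal limit above shows that it gives $(c_0+o_P(1))K$ clusters, where
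$$c_0=1-\Phi\{2.5\times1.483\,\Phi^{-1}(3/4)\}\approx0.0062 .$$

### 2.3 General penalties

The assumptions of SCD allow heavier tails. They require i.i.d. centred errors with variance $\sigma^2$ and a finite fourth moment. They also require a number $\eta_0$, possibly depending on $T$, with
$$\eta_0^2>2\sigma^2,\qquad K=o\{(\eta_0^2-2\sigma^2)^2T\},\qquad d(\mu_i,\mu_{i'})>2\eta_0\quad(i\ne i').\tag{14}$$
In this generality, changing the penalty cannot rescue the stepwise rule.

**Theorem 3.** *Let $\mathrm{pen}(L)$ be any deterministic real function of $L$, $K$ and $T$. There is a model with $T=K^2$, fixed $N$, and i.i.d. errors from a fixed centred continuous law with finite fourth moment, such that (14) holds and the stepwise rule satisfies*
$$\liminf_{K\to\infty}P(S^*=1)=0 .$$

*Proof of Theorem 3.* Put $T=K^2$ and $p_K=\mathrm{pen}(2)-\mathrm{pen}(1)$. The first cut is made exactly when $(K-1)\log(V_1/V_2)>p_K$.

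*Case 1: $\limsup p_K/K>0$.* Choose $N\ge3$ with
$$\log\frac{N-1}{N-2}<\limsup\frac{p_K}K .$$
Take standard normal errors, class sizes differing by at most one, and constant curves $\mu_{it}=3i$. Then (14) holds with $\eta_0=1.45$. Distances within classes are uniformly $\sqrt2+O_P(\sqrt{\log K}/K)$. Distances between classes $i$ and $i'$ are uniformly $\{2+9(i-i')^2\}^{1/2}+o_P(1)$.

After building the class paths, the HKA examines the pairs from consecutive classes. It accepts at most one edge between classes $i$ and $i+1$, because a second would close a cycle. If it accepted none, these classes would lie in different fragments and each would keep an open end throughout this stage. The pair joining those ends would then have been accepted. So it accepts exactly one.

The path thus has $N-1$ edges of length $\sqrt{11}+o_P(1)$, and all other edges lie within classes. With $D=\sqrt{11}-\sqrt2$,
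$$KV_1\to(N-1)D^2,\qquad KV_2\to(N-2)D^2$$
in probability. Along a subsequence, the first cut is refused w.h.p., and $\hat L=1\ne N$.

*Case 2: $\limsup p_K/K\le0$.* Take $N=1$, so that (14) holds for any constant $\eta_0>\sqrt2\sigma$. We construct integers $1=K_0<K_1<K_2<\cdots$ and use the error law
$$\varepsilon=g+\sum_{m\ge1}h_mB_m .$$
The summands are independent and $g$ is standard normal. Each $B_m$ is symmetric on $\{-1,0,1\}$, with
$$P(B_m\ne0)=q_m=m/K_m^3,\qquad h_m^4=2^{-m}/q_m .$$
Since $\sum h_m^4q_m=1$ and $\sum h_m^2q_m\le\sum2^{-m/2}$, this law has a finite fourth moment. It is centred and continuous.

Suppose $K_1,\dots,K_{m-1}$ have been chosen. The variable $\varepsilon^\circ=g+\sum_{m'<m}h_{m'}B_{m'}$ has a fixed continuous sub-Gaussian law, with variance $\sigma_\circ^2$. Consider $K$ curves with errors $\varepsilon^\circ+h_mB_m$, and let $K=K_m\to\infty$. The constants below may depend on $m$ and on the earlier choices.

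Call an entry with $B_m\ne0$ a *spike*. The number $J$ of spikes among the $K^3$ entries has mean $m$ and variance at most $m$. So $1\le J\le2m$ with probability at least $1-1/m$. W.h.p. the spikes occupy distinct curves and distinct times. Condition on such a configuration.

Squared distances between curves without spikes are uniformly $2\sigma_\circ^2+O_P(\sqrt{\log K}/K)$. Each spike on either curve of a pair adds
$$\frac{h_m^2+O_P(h_m\sqrt{\log K})}T=\frac{1+o_P(1)}{\sqrt{2^mmK}}$$
to their squared distance. So, w.h.p., the HKA first completes the greedy path on the $K-J$ curves without spikes, and then adds $J$ longer edges. It follows that $x_{(J)}-\bar x_{J+1}\ge cK^{-1/2}$. Theorem 1(a) and (12) give $V_{J+1}\le C/K^2$ w.h.p.

By (11), $z_1^2\ge c'K$. By (9), $\log(V_1/V_2)\ge c''>0$. Since $\limsup p_K/K\le0$, the first cut is made w.h.p.

We can therefore choose $K_m$ so large that $P(\hat L\ge2)\ge1-2/m$ in this truncated model, and also $K_{m-1}^3q_m\le2^{-m}$. Under the full law, the terms with $m'>m$ affect the array of $K_m^3$ errors with probability at most $\sum_{m'>m}K_m^3q_{m'}\le2^{-m}$. Hence $P(S^*=1)\le2/m+2^{-m}$ at $K=K_m$. ∎

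The models in this proof are not hard to cluster. The same path recovers them if it is cut by a different rule.

**Proposition 1.** *Suppose the errors are i.i.d. from a fixed centred law with variance $\sigma^2>0$ and finite fourth moment. Suppose also that $K=o(T)$, $N\le K/2$, and $d(\mu_i,\mu_{i'})\ge2\sqrt2\sigma$ for $i\ne i'$. Then deleting the edges longer than $3/2$ times the median edge length gives $P(S^*=1)\to1$.*

*Proof of Proposition 1.* Fix $c>0$ and a unit vector $e$. Markov's inequality with second and fourth moments gives
$$P\big(\big|\|\varepsilon_j\|^2-\sigma^2T\big|>cT\big)=O(T^{-1}),$$
$$P(|\langle\varepsilon_j,\varepsilon_k\rangle|>cT)=O(T^{-2}),\qquad P(|\langle e,\varepsilon_j\rangle|>c\sqrt T)=O(T^{-2}),$$
uniformly in $e$. Take union bounds over the $K$ curves, the at most $K^2$ pairs, and the at most $KN$ choices of $j$ and a direction $\mu_{\delta(j)}-\mu_i$. All distances within classes are then $\sqrt2\sigma+o_P(1)$. By projection, all distances between classes are at least $2\sqrt2\sigma-o_P(1)$.

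W.h.p. the path has exactly $N-1<(K-1)/2$ edges between classes. The threshold is therefore $\frac32\sqrt2\sigma+o_P(1)$, and it removes exactly those edges. ∎

## 3 Discussion and Conclusions

The oracle guarantee of SCD does not extend to their BIC threshold. Under Assumptions A and B, the path itself separates the classes, and the criterion cuts every edge between them. It then goes on to cut the last edges that the greedy algorithm built inside the classes. Those edges do not depend on the separation, so a stronger signal does not help. Theorem 2 gives the exact constant needed to stop this. Theorem 3 shows that any repair by a deterministic penalty needs more than the assumptions of SCD.

Our results are asymptotic in $K$. They do not contradict the good performance that SCD report in simulations of moderate size, and they make no claim about the COVID-19 data. We have not treated the critical case $p_K\sim\lambda^*\log K$, or the regime in which $\log K$ grows like a power of $T$. Errors with atoms also need a separate analysis, because a tie between edge lengths stops the published algorithm.
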